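# When Group Pressure Disperses: Sharp Thresholds for Direction-Dependent Conformity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In opinion dynamics with group pressure, agents average the opinions of their peers and then move toward a public opinion lying in the convex hull of all opinions. Scalar conformity levels bounded below by $p_0>0$ are known to force consensus at the rate $1-p_0$. We ask what happens when conformity depends on the direction in the opinion space or, equivalently, when the public opinion is perceived with a relative error.

For symmetric conformity matrices with spectra in $[p_0,1]$, we prove that the worst-case rate over all dimensions, group sizes, influence weights and public opinions is exactly $\frac{3\sqrt3}{4}(1-p_0)$. For vanishing, non-summable pressure with a common nominal level, the critical relative error is exactly $\pi/4$ in the plane and tends to $1/\sqrt2$ as the dimension grows. In each fixed dimension $d\ge3$ we obtain two-sided bounds. The planar result rests on a sharp isoperimetric-type inequality.

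## I. Introduction

Most consensus proofs for iterative averaging use the fact that the convex hull of the opinions never grows. Group pressure makes it shrink. This was shown for bounded confidence dynamics by Cheng and Yu [1], and in great generality by Zabarianska and Proskurnikov [2]. In [2] the opinions are vectors, the influence weights are arbitrary, and the public opinion is any point of the convex hull, for instance the outcome of a poll. Consensus follows whenever the minimal conformity levels have an infinite sum.

Although the opinions in [2] are vectors, the conformity levels are scalars, so every agent heads exactly toward the public opinion. A real person may yield on one combination of issues and resist on another, or may misjudge what the public thinks. *Does group pressure still produce consensus if each agent gets closer to the public opinion, but not along the straight line? How much deviation can it tolerate?*

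Matrix couplings are familiar from models of interdependent topics [3] and from matrix-weighted consensus [4], where reciprocal couplings provide a quadratic Lyapunov function. Individual weights on topics can increase the variance of opinions [5]. Relative observation errors have been studied for particular gathering algorithms of mobile robots [6]–[8], and an offset angle is known to destabilize cyclic pursuit [9]. These works prescribe the network structure or the target point. To our knowledge, no threshold is known when both are arbitrary, as in [2].

We obtain three results.

**First**, for a constant nominal level of pressure, we find the exact worst-case rate over all dimensions. For symmetric matrices with spectra in $[p_0,1]$, consensus is guaranteed if $p_0>1-4/(3\sqrt3)\approx0.23$. Below this value, opinions can diverge exponentially in sufficiently high dimension, even if the public opinion is the mean.

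**Second**, for vanishing, non-summable pressure with a common nominal level, relative errors below $1/\sqrt2$ are harmless in every dimension. No larger constant has this property.

**Third**, in the same regime, the critical error in the plane is exactly $\pi/4$. The proof follows a convex body enclosing the opinions and uses $L^2-2\pi A$ as a Lyapunov function, where $L$ is the perimeter and $A$ is the area.

Section II defines the model. Section III states, discusses and proves the results. Section IV gives examples, and Section V lists the remaining questions.

## II. Group Pressure with Matrix-Valued Conformity

**1) Agents and opinions.** Agent $i\in\{1,\dots,n\}$ holds an opinion $\xi^i(t)\in\mathbb R^d$ at time $t=0,1,\dots$. Let $M(t)$ be the convex hull of the opinions, $R(t)$ its diameter, and $r(t)$ the radius of the smallest ball containing it. Thus $r\le R\le2r$. We use the Euclidean norm and the induced matrix norm.

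**2) Local averaging and public opinion.** As in [2], the agents compute
$$\eta^i(t)=\sum\nolimits_j w_{ij}(t)\xi^j(t),$$
where $W(t)=(w_{ij}(t))$ is row-stochastic, and receive a public opinion $u(t)\in M(t)$. Both $W$ and $u$ may depend arbitrarily on time and on the opinions.

**3) Opinion formation.** The update is
$$\xi^i(t+1)=P_i(t)u(t)+(I-P_i(t))\eta^i(t),\tag{1}$$
where the $d\times d$ *conformity matrix* $P_i(t)$ may also depend on the opinions.

**Assumption 1.** There are *nominal levels* $p(t)\in[0,1]$ and a *relative error* $k\in[0,1)$ such that $\|P_i(t)-p(t)I\|\le kp(t)$ for all $i,t$.

For symmetric matrices, this says that the spectra lie in $[(1-k)p(t),(1+k)p(t)]$. The assumption gives
$$\|\xi^i(t+1)-u(t)\|\le\big(1-(1-k)p(t)\big)\|\eta^i(t)-u(t)\|,\tag{2}$$
so pressure always brings an agent closer to the public opinion.

**4) Misperception.** Omitting $t$ on the right, we can write (1) as
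$$\xi^i(t+1)=(1-p)\eta^i+p(u+e^i),\qquad\|e^i\|\le k\|u-\eta^i\|.\tag{3}$$
Here agent $i$ has scalar conformity but perceives the public opinion as $u+e^i$.

Conversely, every update (3) comes from a *symmetric* matrix obeying Assumption 1. If $e^i=0$, take $P_i=pI$. Otherwise take
$$P_i=p\Big(I+\frac{\|e^i\|}{\|u-\eta^i\|}H\Big),$$
where $H$ is a reflection, or the identity, sending the direction of $u-\eta^i$ to that of $e^i$. We therefore work with (3).

### The special case from [2]

If $P_i(t)=p_i(t)I$ with $p_i(t)\in[0,1]$, the hulls are nested and $R(t+1)\le(1-\min_ip_i(t))R(t)$ [2]. In general, an opinion can leave $M(t)$.

## III. Consensus and Dispersion Caused by Group Pressure

**Definition 1.** A solution *reaches consensus* if all opinions converge to a common limit. It *disperses* if $R(t)\to\infty$.

Put
$$\Lambda(p,k)=\max_{0\le\sigma\le1}\Big[(1-p)\sqrt{1-\sigma^2}+kp\sqrt{2+2\sigma}\Big].\tag{4}$$

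**Theorem 1.** For systems obeying Assumption 1, the following statements hold.

(i) In every dimension, $r(t+1)\le\Lambda(p(t),k)\,r(t)$. If $p(t)\equiv p$ and $\Lambda(p,k)<1$, every solution reaches consensus.

(ii) Let $p(t)\equiv p>0$, $k>0$, $d\ge2$ and
$$0<\lambda<\big(2kp\,\Lambda(p,k)^{d-1}\big)^{1/d}.$$
Then some system with finitely many agents and symmetric matrices has a solution with $\inf_t\lambda^{-t}r(t)>0$. One may require either that $u(t)$ be the mean opinion or that each $P_i$ be constant in time.

Hence $\Lambda(p,k)$ is exactly the supremum of $\limsup_t r(t)^{1/t}$ over all dimensions and all systems with these parameters.

**Corollary 1.** Let $0<p_0<1$, and consider the systems (1) whose matrices $P_i(t)$ are symmetric with spectra in $[p_0,1]$. Then
$$r(t)\le\Big(\frac{3\sqrt3}{4}(1-p_0)\Big)^tr(0),$$
and no smaller rate is valid in all dimensions. If $p_0>1-\frac4{3\sqrt3}$, every solution reaches consensus. If $p_0<1-\frac4{3\sqrt3}$, exponential dispersion is possible in every sufficiently high dimension.

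We next turn to weak pressure, under the analogue of the consensus condition in [2]:
$$\sum\nolimits_{t=0}^\infty p(t)=\infty.\tag{5}$$
Let $a_d$ be the mean distance between two independent uniform points of the unit sphere in $\mathbb R^d$. One has $a_2=4/\pi$ and $a_3=4/3$. Moreover, $a_d\to\sqrt2$, since the inner product of the two points has mean zero and variance $1/d$.

**Theorem 2.** For systems obeying Assumption 1, the following statements hold.

(i) Let $k_*=\pi/4$ if $d=2$, and $k_*=1/\sqrt2$ if $d\ge3$. Suppose that $k<k_*$ and put $c=(1-k/k_*)/2$. If $p(t)\le c/40$ for all $t$, then
$$R(t)\le\pi R(0)\prod\nolimits_{\ell<t}(1-cp(\ell)).\tag{6}$$
If (5) also holds, the solution reaches consensus.

(ii) Let $d\ge2$ and $k>1/a_d$. There is a finite group such that, for every sequence $p(t)$ satisfying (5), some solution disperses. In this solution $W(t)\equiv I$, the matrices are symmetric and opinion-dependent, and $u(t)$ is the opinion of one suitably chosen agent. If $p(t)$ is a sufficiently small positive constant, dispersion also occurs almost surely when that agent is drawn uniformly and independently at each step.

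Define the *critical error* $k_d$ as the supremum of those $k\in[0,1)$ for which Assumption 1, condition (5) and $p(t)\to0$ guarantee consensus in $\mathbb R^d$.

**Corollary 2.** One has
$$k_1=1,\qquad k_2=\frac\pi4,\qquad\frac1{\sqrt2}\le k_d\le\frac1{a_d}\quad(d\ge3).$$
In particular, $k_d\to1/\sqrt2$.

### A. Discussion

**First**, for symmetric matrices, $(1+k)/(1-k)$ is the permitted ratio between the largest and smallest conformity eigenvalues in the group. Its critical value under vanishing pressure is $(4+\pi)/(4-\pi)\approx8.32$ in the plane. It tends to $3+2\sqrt2\approx5.83$ as $d\to\infty$. Beyond the threshold, the construction in Theorem 2(ii) turns condition (5) into a cause of divergence.

**Second**, the way the public opinion is formed now matters. If $u(t)$ is the center of the smallest enclosing ball, then (2) gives $r(t+1)\le(1-(1-k)p(t))r(t)$ for every $k<1$. If $u(t)$ is the mean and $W(t)$ is doubly stochastic, (2) and Jensen's inequality give the same contraction for the standard deviation. In both cases (5) yields consensus, by Step 1 below. Thus the group in Theorem 2(ii), which disperses under one-person polls, would agree under a census.

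**Third**, a common nominal level cannot simply be dropped from Theorem 2(i). Section IV shows that, without it, every $k>0$ permits dispersion.

### B. Proofs of Theorems 1, 2 and Corollaries 1, 2

**Step 1: a common limit.** Suppose that (5) holds and $R(t)\le C\prod_{\ell<t}(1-cp(\ell))$ with $0<c\le1$. Then $R(t)\to0$, and telescoping gives $\sum_tp(t)R(t)\le C/c$. By (3), each point of $M(t+1)$ is within $p(t)R(t)$ of $M(t)$. Therefore, for $t'\ge t$,
$$\|\xi^i(t')-\xi^j(t)\|\le R(t)+\sum\nolimits_{\ell\ge t}p(\ell)R(\ell).$$
The right side tends to zero, so consensus is reached.

**Step 2: upper bounds in every dimension.** The case $r(t)=0$ is trivial, so normalize the smallest ball containing $M(t)$ to be the unit ball. The center of the smallest ball containing $M(t+1)$ is a convex combination of opinions on its boundary. Regard the coefficients as a probability distribution on the agents. Write $\mathbb E$ for the expectation and $\operatorname{sd}(x)=(\mathbb E\|x-\mathbb Ex\|^2)^{1/2}$. By (3) and Minkowski's inequality,
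$$r(t+1)=\operatorname{sd}(\xi(t+1))\le(1-p)\operatorname{sd}(\eta)+kp\big(\mathbb E\|\eta-u\|^2\big)^{1/2}.$$
With $\sigma=\|\mathbb E\eta\|$, we have $\operatorname{sd}(\eta)^2\le1-\sigma^2$ and
$$\mathbb E\|\eta-u\|^2=\operatorname{sd}(\eta)^2+\|\mathbb E\eta-u\|^2\le1-\sigma^2+(1+\sigma)^2=2+2\sigma.$$
Together with Step 1, this proves Theorem 1(i).

The bounds $\sqrt{1-\sigma^2}\le1-\sigma^2/2$ and $\sqrt{1+\sigma}\le1+\sigma/2$ give, for $p\le1/2$,
$$\Lambda(p,k)\le1-p+\sqrt2kp+\frac{k^2p^2}{4(1-p)}\le1-(1-\sqrt2k)p+p^2.$$
Since $r\le R\le2r$, Theorem 2(i) follows for $d\ge3$.

**Step 3: sharpness of the rate.** The construction enlarges a sphere by the factor $\Lambda$ at the cost of one dimension. Once in every $d$ steps, it restores all dimensions.

Let $v_1,\dots,v_d$ be the standard basis. Let $S_j$ and $B_j$ be the unit sphere and ball of $\operatorname{span}(v_1,\dots,v_j)$. Put $j'=j-1$ for $j\ge2$ and $1'=d$. Let $\sigma$ be a maximizer in (4). For $\omega\in S_{j'}$, define the *move* $(j,\omega)$ by $u=v_j$ and
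$$\begin{aligned}
\eta&=\sqrt{1-\sigma^2}\,\omega-\sigma v_j,& e&=k\sqrt{2+2\sigma}\,\omega&&(j\ge2),\\
\eta&=-v_1,& e&=2k\omega&&(j=1).
\end{aligned}$$
In both cases $u,\eta\in B_j$ and $\|e\|=k\|u-\eta\|$. The outcome of (3) is $q_j+\lambda_j\omega$, where $q_j$ does not depend on $\omega$, $\lambda_1=2kp$, and $\lambda_j=\Lambda$ for $j\ge2$. The symmetric matrix realizing a move is unchanged by translating or dilating the move.

Fix a large integer $N$ and put $\gamma=1-1/N$. Choose lists $T_j$ of points of $S_j$, each with zero sum and with $\operatorname{conv}T_j\supseteq\gamma B_j$. By allowing repetitions, give them a common length $m$.

Suppose that $M(t)\supseteq o+\kappa B_j$. Performing the translated and dilated moves $(j,\omega)$ for all $\omega\in T_{j'}$ gives
$$M(t+1)\supseteq o'+\kappa'B_{j'},\qquad o'=o+\kappa q_j,\quad\kappa'=\gamma\lambda_j\kappa.$$
Start with opinions that include $T_d$, so that $o=0$ and $\kappa=\gamma$. Every $d$ steps multiply $\kappa$ by $\gamma^d\,2kp\,\Lambda^{d-1}$, which exceeds $\lambda^d$ for large $N$. Since $r\ge\kappa$, the required growth follows.

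To obtain constant matrices, use $dm$ agents, one for each move. An agent whose move is not due takes $\eta^i=\xi^i$, and its position is not used.

To obtain the mean as public opinion, use $Nm$ agents instead. At each step, $m$ of them take the directions in $T_{j'}$, and all the others take $\omega=v_{j'}$. The new mean is $o'+\kappa'v_{j'}$, which is exactly the public opinion required next. Initially, place the additional agents at $v_d$. This proves Theorem 1(ii).

For Corollary 1, take $p=(1+p_0)/2$ and $kp=1-p=(1-p_0)/2$. The concave function $\sqrt{1-\sigma^2}+\sqrt{2+2\sigma}$ attains its maximum $3\sqrt3/2$ at $\sigma=1/2$, and Theorem 1 applies. The resulting constant $3\sqrt3/4$ is the half-width of a cardioid, a curve that also describes compositions of firmly nonexpansive maps [10].

**Step 4: dispersion under polls.** Fix $a$ with $1/k<a<a_d$. Approximating the uniform measure, choose a centrally symmetric set of unit vectors $\omega_1,\dots,\omega_n$ with
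$$\frac1n\sum\nolimits_j\|\omega_i-\omega_j\|\ge a\quad\text{for all }i.\tag{7}$$
Take $W=I$, $\xi^i(0)=\omega_i$ and $e^i=k\|u-\xi^i\|\omega_i$. By induction, $\xi^i(t)=o(t)+\rho_i(t)\omega_i$ with $\rho_i(t)\ge0$. Indeed, if agent $j$ is polled, then $o(t+1)=(1-p)o+pu$ and
$$\rho_i(t+1)=(1-p)\rho_i+kp\|\rho_i\omega_i-\rho_j\omega_j\|.$$
Since $\omega_i-\omega_j$ is orthogonal to $\omega_i+\omega_j$, we have the Dunkl–Williams inequality
$$\|\rho_i\omega_i-\rho_j\omega_j\|\ge\tfrac12(\rho_i+\rho_j)\|\omega_i-\omega_j\|.$$
Put $Z=\sum_i\rho_i$. Summing over $i$, averaging over $j$ and using (7), we see that the average of $Z(t+1)$ over the choice of $j$ is at least $(1+(ka-1)p(t))Z(t)$. Choosing the best $j$ at each step gives $Z(t)\to\infty$ by (5). Central symmetry gives $R\ge2Z/n$, so the solution disperses.

For random polls and constant $p\le1/2$, write $Z(t+1)=(1+pY_t)Z(t)$. Here $-1\le Y_t\le n$, and the conditional mean of $Y_t$ is at least $ka-1$. The increments of $\log Z$ are therefore bounded and have conditional mean at least $p(ka-1)-p^2n^2$. This is positive for small $p$, and the strong law for bounded martingale differences completes the proof of Theorem 2(ii).

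**Step 5: a Lyapunov function in the plane.** For a planar convex body $K$ with nonempty interior, put
$$G(K)=L^2-2\pi A.$$
The isoperimetric inequality gives $L^2/2\le G\le L^2$. Let $h(\theta)$ be the support function in the direction $\nu(\theta)=(\cos\theta,\sin\theta)$. Let $S_K=h+h''$ be the length measure on the normal angles [11].

Call $K$ *rounded* if $dS_K\le b\,d\theta$, where $b=L/\pi$. In other words, its radius of curvature is at most $b$. In that case $b-h$ is a support function, so $K$ is a Minkowski summand of a disc of radius $b$. Consequently, if $x\in\partial K$ has outer normal $\nu$, then $K$ lies in the disc of radius $b$ centered at $x-b\nu$:
$$\|y-x\|^2\le2b\langle x-y,\nu\rangle\quad\text{for all }y\in K.\tag{8}$$
In particular, the boundary point $x(\theta)$ with normal $\nu(\theta)$ is unique.

**Lemma 1.** Every convex body $K_0$ lies in a rounded body $K$ with $G(K)\le G(K_0)$.

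*Proof.* The bodies containing $K_0$ with $G\le G(K_0)$ are uniformly bounded. By Blaschke's selection theorem, one of them, $K$, minimizes $G$. For continuous $f\ge0$ and $\varepsilon>0$, let
$$K_\varepsilon=\{y:\langle y,\nu(\theta)\rangle\le h(\theta)+\varepsilon f(\theta)\ \text{for all }\theta\}\supseteq K.$$
Cauchy's formula $L=\int h\,d\theta$ gives $L(K_\varepsilon)\le L+\varepsilon\int f\,d\theta$. Aleksandrov's variational lemma [11, Section 7.5] states that $A(K_\varepsilon)=A+\varepsilon\int f\,dS_K+o(\varepsilon)$. Minimality now implies $L\int f\,d\theta\ge\pi\int f\,dS_K$ for every such $f$. ∎

**Step 6: the geometric inequality.**

**Lemma 2.** If $K$ is rounded and $u\in K$, then
$$\int\|x(\theta)-u\|\,(L\,d\theta-\pi\,dS_K)\le\frac4\pi G(K).\tag{9}$$

Equality holds for a disc with $u$ on its boundary.

*Proof.* Convolving $h$ with a smooth positive probability density preserves $L$ and roundedness. As the density concentrates, $x(\theta)$ converges uniformly, the radius of curvature converges in $L^1$, and $u$ is a limit of points of the new bodies. We may thus assume that $\partial K$ is smooth with positive curvature.

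The measure in (9) is nonnegative, so the left side is convex in $u$, and we may take $u\in\partial K$. Finally, scale so that $L=2\pi$ and $b=2$.

Parametrize the boundary counterclockwise by arc length $s\in[0,2\pi]$, starting at $u$. Let $\rho(s),\varphi(s)$ be polar coordinates centered at $u$. Let $\alpha(s)\in[0,\pi]$ be the angle from the radius vector to the tangent. Then
$$\rho'=\cos\alpha,\qquad\rho\varphi'=\sin\alpha,\qquad\theta'=\varphi'+\alpha',\qquad2A=\int\rho\sin\alpha\,ds.$$
Put $\beta=\alpha-s/2$ and $D=2\pi-2A$. Both vanish for the disc.

*Reduction.* Since $\rho$ vanishes at both ends, integration by parts gives
$$2\int\rho\,d\theta-\int\rho\,ds=2\int(\sin\alpha-\beta\cos\alpha)\,ds.$$
As $\int\sin(\alpha-\beta)\,ds=4$, the right side equals $8+J$, where
$$J=\int2(1-\cos\beta)\sin\alpha\,ds-\int2(\beta-\sin\beta)\cos\alpha\,ds.\tag{10}$$
The two sides of (9) are $8\pi+\pi J$ and $8\pi+4D$. It remains to prove that $J\le4D/\pi$.

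*Two lower bounds for $D$.* We complete a square, in the manner of Lax's proof of the isoperimetric inequality [12]. Let $z=\rho-2\sin(s/2)$. Adding the derivative of $\sin s-2\rho\cos(s/2)$ to the integrand of $D=\int(1-\rho\sin\alpha)\,ds$ gives
$$D=\int\big[2(1-\cos\beta)-z(\sin\alpha-\sin(s/2))\big]\,ds.$$
Let $\chi:[0,2\pi]\to[0,\pi]$ be affine and strictly increasing. The function $z$ is Lipschitz and vanishes at both ends, so $\frac12z^2\cot\chi$ tends to zero there. Subtract its derivative from the integrand, using $z'=\cos\alpha-\cos(s/2)$. With $y=z/\sin\chi$ and $\mu=\alpha/2+s/4$, we obtain
$$\begin{aligned}
D&=\int\Big[4\sin^2\frac\beta2-2y\sin\frac\beta2\,\sin(\chi-\mu)+\frac{\chi'}2y^2\Big]ds\\
&\ge\int2(1-\cos\beta)\Big[1-\frac{\sin^2(\chi-\mu)}{2\chi'}\Big]ds.
\end{aligned}$$
For $\chi=s/2$ we have $\chi-\mu=-\beta/2$. For $\chi=(s+\pi)/4$ we have $\chi-\mu=\pi/4-\alpha/2$. These two choices yield
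$$D\ge\int\sin^2\beta\,ds,\qquad D\ge\int2(1-\cos\beta)\sin\alpha\,ds.\tag{11}$$

*Use of roundedness.* By (8), $\rho^2\le4\rho\sin\alpha$, that is, $\varphi'\ge1/4$. This holds for any boundary point taken as the pole. Hence an arc of length $\ell$ is seen from either endpoint under an angle of at least $\ell/4$. From the point with parameter $s$, the two arcs leading to $u$ are seen under the angles $\alpha$ and $\pi-\alpha$. Therefore
$$s/4\le\alpha\le\pi/2+s/4.\tag{12}$$

The expression $-2(\beta-\sin\beta)\cos\alpha$ is positive only if $\beta\cos\alpha<0$. There are two cases.

- If $\beta<0$ and $\alpha<\pi/2$, then (12) gives $|\beta|\le\alpha$.
- If $\beta>0$ and $\alpha>\pi/2$, then (12) gives $\beta\le\pi-\alpha$.

In both cases $|\beta|\le\pi/2$ and $|\cos\alpha|\le\cos\beta$. Put $T=\tan(|\beta|/2)\in[0,1]$. Comparing derivatives in $T$ shows that
$$|\beta|-\sin|\beta|=\int_0^T\frac{4x^2\,dx}{(1+x^2)^2}\le\frac{4T^3}{3(1+T^2)}.$$
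Since $\cos\beta=(1-T^2)/(1+T^2)$ and $\sin^2\beta=4T^2/(1+T^2)^2$, it follows that
$$-2(\beta-\sin\beta)\cos\alpha\le\frac23T(1-T^2)\sin^2\beta\le\frac4{9\sqrt3}\sin^2\beta.$$
The final bound is trivially valid when $\beta\cos\alpha\ge0$. Substituting it into (10) and using (11), we conclude that
$$J\le\Big(1+\frac4{9\sqrt3}\Big)D\le1.26\,D\le\frac4\pi D.\qquad∎$$

**Step 7: contraction in the plane.** Let $K$ be rounded, $u\in K$ and $0\le\tau\le1$. Let $K^+$ be the convex hull of all discs with center $y\in K$ and radius $\tau\|y-u\|$. Write $\rho(\theta)=\|x(\theta)-u\|$.

For $y\in K$ and $\delta=\|y-x(\theta)\|$, inequality (8) gives
$$\langle y,\nu(\theta)\rangle+\tau\|y-u\|\le h(\theta)-\frac{\delta^2}{2b}+\tau\rho(\theta)+\tau\delta\le h(\theta)+\tau\rho(\theta)+\frac{b\tau^2}2.$$
This bounds the support function of $K^+$. By Cauchy's formula,
$$L(K^+)\le L+\tau\int\rho\,d\theta+\tau^2L.$$

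The body $K^+$ contains the outer normal segment of length $\tau\|x-u\|$ at each $x\in\partial K$. These segments do not overlap, and normal coordinates outside a convex body have Jacobian at least one. Thus
$$A(K^+)\ge A+\tau\int\rho\,dS_K.$$
Using $\rho\le L/2$, $L^2\le2G(K)$ and Lemma 2, we get
$$\begin{aligned}
G(K^+)&\le G(K)+2\tau\int\rho\,(L\,d\theta-\pi\,dS_K)+20\tau^2L^2\\
&\le\Big(1+\frac4\pi\tau+20\tau^2\Big)^2G(K).
\end{aligned}\tag{13}$$

Now let the hypotheses of Theorem 2(i) hold with $d=2$. The case $R(0)=0$ is trivial. Otherwise let $K(0)\supseteq M(0)$ be a disc of radius $R(0)$. It is rounded, and $G(K(0))=2\pi^2R(0)^2$.

Given a rounded $K(t)\supseteq M(t)$, take $u=u(t)$, $p=p(t)$ and $\tau=kp/(1-p)\le1$. By (3),
$$M(t+1)\subseteq pu+(1-p)K(t)^+.$$
Enlarge the body on the right to a rounded body $K(t+1)$ by Lemma 1. Then (13) gives
$$\sqrt{\frac{G(K(t+1))}{G(K(t))}}\le1-p+\frac4\pi kp+40p^2\le1-cp.$$
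Finally, $R(t)\le L(K(t))/2\le\sqrt{G(K(t))/2}$. This proves (6), and Step 1 completes the proof of Theorem 2.

For Corollary 2, apply Theorem 2(i) from a time after which $p(t)\le c/40$. Apply Theorem 2(ii) with $p(t)=1/(t+1)$. For $d=1$, the $P_i(t)$ are scalars that eventually lie in $[(1-k)p(t),1]$, so the contraction from [2] recalled in Section II gives $k_1=1$. ∎

## IV. Examples

### Three agents in the plane

Let the conformity spectra lie in $[0.1,1]$, so that $p=0.55$ and $kp=0.45$. Suppose that $M(t)$ contains the segment $[-v_1,v_1]$. Perform the moves $(1,\omega)$ of Step 3 with $\omega=(0,1)$ and $\omega=(\pm\sqrt3/2,-1/2)$. They place three agents at the vertices of an equilateral triangle with circumradius $0.9$.

Next, poll the top agent and let the other two perform the moves $(2,\pm v_1)$. They now span a horizontal segment of half-length $0.81\cdot3\sqrt3/4>1.05$. Repeating the two steps lengthens this segment by more than 5% each time. With scalar conformity in the same range, the diameter would shrink by at least 19% over two steps.

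### Six agents and random polls

The vertices of a regular hexagon satisfy (7) with $a=(2+\sqrt3)/3$. Six agents therefore suffice in Theorem 2(ii) when $k>3/(2+\sqrt3)\approx0.804$. For comparison, under sufficiently weak pressure no planar group of any size disperses when $k<\pi/4\approx0.785$.

### Unequal nominal levels

The following is a sequential version of cyclic pursuit [9]. Identify the plane with $\mathbb C$. Fix any $k\in(0,1)$ and choose $n\ge3$ with $\tan(\pi/n)<k$. At time $t$, poll agent $t+1$ modulo $n$. Let only agent $t$ modulo $n$ move, with level $p$ and error $e=-\mathrm ik(u-\eta)$, and take $W=I$.

The position $y_t$ of the moving agent just before its move satisfies
$$y_{t+n}=y_t+p(1-\mathrm ik)(y_{t+1}-y_t).$$
For small $p$, there is a characteristic root $\zeta=e^{2\pi\mathrm i/n}+O(p)$, and
$$|\zeta|^n=1+p\Big(k\sin\frac{2\pi}n-1+\cos\frac{2\pi}n\Big)+O(p^2)>1.$$
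The corresponding solution disperses. By continuity of the eigenvalues of the period map, dispersion persists if the idle agents receive a sufficiently small positive scalar conformity.

## V. Conclusions

Moving every agent closer to a public opinion inside the convex hull does not suffice for consensus. We have determined how much directional deviation can be tolerated in three settings: uniformly over all dimensions for constant pressure, uniformly over all dimensions for vanishing pressure, and in the plane for vanishing pressure.

We have not determined $k_d$ for fixed $d\ge3$. The planar result and the limit $d\to\infty$ suggest the conjecture $k_d=1/a_d$, and in particular $k_3=3/4$. Whether consensus holds exactly at the thresholds also remains open, as does the exact rate for constant pressure in a fixed dimension.
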